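# The Level Sets of the Price of Anarchy in Affine Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonatomic routing game with affine costs, the price of anarchy moves between $1$ and $4/3$ as the demand grows, and it may have exponentially many break points. We ask how often it can take a given value $r$, in networks with one origin, one destination, $n$ vertices, $m$ edges, and nonnegative cost coefficients. For $r=1$, that is, when the equilibrium is optimal, the corresponding demands form $O(m^2\log m)$ intervals, whatever the coefficients. If the network is planar with origin and destination on a common face, they form at most $1+(m-n+1)/2$ intervals, and this bound is sharp. The value $4/3$ is taken at most once. For rational data, both of these level sets can be computed in polynomial time. In contrast, for every $r$ strictly between $1$ and $4/3$ the level set can have exponentially many components, and for each such rational $r$ it is NP-complete to decide whether it is nonempty, even in acyclic planar networks. In particular, finding the demand with the worst price of anarchy is NP-hard.

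## 1. Introduction

In a nonatomic routing game a continuum of drivers crosses a congested network, each of them along a fastest path. The price of anarchy (PoA) compares their total delay with the least delay that a planner could achieve. For affine costs it never exceeds $4/3$ (Roughgarden and Tardos, 2002), but its value in a given network depends on the amount of traffic.

Cominetti, Dose and Scarsini (2024), henceforth CDS, studied this dependence for a single origin-destination pair. For affine costs they showed that the PoA is smooth between finitely many break points, and that it is maximized at one of them. They also observed that the PoA can come back to $1$ at intermediate demands. In their Example 5.3, which nests three Wheatstone networks, the equilibrium is optimal on $(0,\frac12]$, $[2,3]$, $[20,30]$ and $[200,\infty)$.

Each further nesting roughly doubles the number of break points (Klimm and Warode, 2022), yet in that example it adds only one interval of optimality. Can a better construction make the PoA return to $1$ exponentially often? What happens at other levels? Can the best and the worst demands be found without visiting all the break points?

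### 1.1. Our contribution

We answer these questions for networks with a single origin-destination pair and affine costs with nonnegative coefficients.

Let $K$ be the number of maximal demand intervals on which the PoA equals $1$. We prove that $K\le 8m^2(1+\log_2 m)$ in every network with $m$ edges, independently of the coefficients (Theorem 3.6). For planar networks with origin and destination on a common face, we prove that $K\le 1+(m-n+1)/2$ (Theorem 3.4). Nested Wheatstone networks attain this second bound, so the example of CDS is extremal in its class. We do not know whether the general bound has the right order. For rational data, all these intervals can be listed in polynomial time. The same holds for the demand, necessarily unique, at which the PoA equals $4/3$, when there is one (Theorem 3.8).

These two levels are the only tame ones. For every $r\in(1,4/3)$ and $k\ge1$ we construct an acyclic planar network with $18k+51$ edges whose PoA crosses $r$ at least $2^{k+1}$ times. For each rational $r$ in this range, deciding whether the PoA ever reaches $r$ is NP-complete (Theorem 4.4).

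### 1.2. Related work

O'Hare et al. (2016) connected the oscillations of the PoA with changes in the set of shortest paths, and Colini-Baldeschi et al. (2020) determined its limits in light and heavy traffic. After CDS, Verbree and Cherukuri (2023) examined Braess's paradox under varying demand, and Wang et al. (2026) studied the regularity of the PoA for multivariate demands. D'Ambrosio (2026) showed that the shape theorem of CDS fails for quartic costs. Dose (2026) studied the demands at which the equilibrium is optimal for two parallel links with polynomial costs; as reported by D'Ambrosio, larger networks are left open there. To our knowledge, the only previous bound on $K$ in terms of the graph is the exponential one obtained by counting active networks.

The closest hardness result is due to Disser and Skutella (2018). Building on the exponential examples of Zadeh (1973), they proved that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. We borrow their idea of running two nested counters perturbed by the numbers of an instance. Here the answer has to be read from a ratio of aggregate costs rather than from one arc, so the larger oscillations of the counters must be cancelled.

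Two further tools have known origins. Face potentials for planar flows were used by Hassin (1981). Lemma 3.5 is a variant of a lemma of Goemans on geometric sequences of signed subset sums (see Radzik, 1998).

### 1.3. Organization of the paper

Section 2 describes the model and expresses the PoA through one concave function. Section 3 treats the levels $1$ and $4/3$, and Section 4 the intermediate levels. Section 5 gives the extremal examples.

## 2. The nonatomic routing model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected directed multigraph without loops, with $n$ vertices, $m$ edges, an origin $O$ and a destination $D\neq O$. The set $\mathcal P$ of all simple directed $O$-$D$ paths is assumed nonempty, and its elements are just called *paths*. Edge $e$ has cost $c_e(x)=a_ex+b_e$, with $a_e,b_e\ge0$. We put $\Lambda=\sum_e a_e$ and $b(p)=\sum_{e\in p}b_e$. Whenever we speak of the PoA, we assume that no path has identically zero cost.

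### 2.1. Wardrop equilibrium

A *flow* of demand $\mu>0$ is a vector $x\in\mathbb R_+^{\mathcal E}$ with net outflow $\mu$ at $O$, $-\mu$ at $D$, and $0$ elsewhere. It is an *equilibrium* if there are potentials $(T_v)_{v\in\mathcal V}$, with $T_O=0$, such that for every edge $e=(v,w)$
$$T_w-T_v\le c_e(x_e),\quad\text{with equality if }x_e>0. \tag{2.1}$$
Every path in the support of $x$ then has cost $T_D$. This *equilibrium cost* depends only on $\mu$ and is denoted by $\lambda(\mu)$. Equilibria are exactly the flows that attain
$$V(\mu)=\min_x\sum_e\left(b_ex_e+\tfrac12a_ex_e^2\right). \tag{2.2}$$

We allow flows to contain directed cycles. By (2.1), a directed cycle in the support of an equilibrium has $a_e=b_e=0$ on all its edges, so it can be removed at no cost. In particular, every equilibrium satisfies
$$x_e\le\mu\quad\text{whenever }a_e>0. \tag{2.3}$$

We use two facts from CDS (Propositions 3.1 and 4.2). The function $V$ is $C^1$ on $(0,\infty)$ with $V'=\lambda$. The function $\lambda$ is nondecreasing and piecewise affine, with finitely many pieces. We call *kinks* the demands at which its slope changes, and we extend functions of the demand to $0$ by continuity.

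### 2.2. Social optimum and the price of anarchy

For a flow $y$ of demand $1$, define the affine function
$$\ell_y(t)=\sum_eb_ey_e+\frac t2\sum_ea_ey_e^2 .$$
The function $g(\mu):=V(\mu)/\mu=\min_y\ell_y(\mu)$ is concave and $C^1$. The flow $\mu y$ is an equilibrium if and only if $\ell_y(\mu)=g(\mu)$, and in that case $\ell_y$ is the tangent to $g$ at $\mu$.

The social cost $\sum_e x_ec_e(x_e)$ of $x=\mu y$ equals $\mu\,\ell_y(2\mu)$. Hence the optimal cost per unit of traffic is $\tilde g(\mu):=g(2\mu)$, which is the scaling law of Roughgarden and Tardos (2002). If $\mu y$ is an equilibrium, then $\lambda(\mu)=\ell_y(2\mu)$, and so
$$\mathsf{PoA}(\mu)=\frac{\lambda(\mu)}{\tilde g(\mu)}=\frac{\ell_y(2\mu)}{g(2\mu)}. \tag{2.4}$$

On a piece where $\lambda(\mu)=\alpha+\beta\mu$, integration gives
$$g(\mu)=\alpha+\tfrac12\beta\mu+\gamma/\mu \tag{2.5}$$
for some constant $\gamma$. On the first piece $\gamma=0$, so the PoA equals $1$ for all small demands.

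By (2.3) we have $0\le g'\le\Lambda/2$. Away from the kinks, $0\le\lambda'=2g'+\mu g''$ and $g''\le0$. Therefore, wherever these derivatives exist,
$$0\le\lambda'\le\Lambda,\qquad 0\le\tilde g'\le\Lambda,\qquad |\tilde g''(\mu)|\le 2\Lambda/\mu. \tag{2.6}$$

In algorithmic statements the data are rational and written in binary. Convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). So, for a given rational $\mu$, we can compute an equilibrium and the numbers $\lambda(\mu)$, $\tilde g(\mu)$ and $\tilde g'(\mu)$ in polynomial time.

## 3. The extreme levels of the price of anarchy

### 3.1. Efficiency windows

Call *stretch* a maximal nondegenerate interval of $(0,\infty)$ on which $g$ is affine. By (2.5), each stretch is a union of pieces of $\lambda$. Distinct stretches are disjoint because $g$ is differentiable.

By (2.4) and concavity, $\mathsf{PoA}(\mu)=1$ if and only if $[\mu,2\mu]$ lies in a stretch. The connected components of $\{\mathsf{PoA}=1\}$ are therefore the nonempty sets $\{\mu:[\mu,2\mu]\subseteq J\}$, where $J$ is a stretch. We call them *efficiency windows*.

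Let $K$ be their number, and fix demands $\mu_1<\dots<\mu_K$, one in each window. Since stretches are disjoint,
$$\mu_{i+1}>2\mu_i. \tag{3.1}$$

The first lemma says that no path is used in two different windows.

**Lemma 3.1.** *There are numbers $B_1<\dots<B_K$ such that $b(p)=B_i$ for every path $p$ contained in the support of an equilibrium of demand $\mu_i$.*

*Proof.* Let $B_i$ be the value at $0$ of the tangent to $g$ at $\mu_i$. These tangents are distinct, since the contact set of a tangent to a concave function is an interval. Their slopes thus decrease strictly. The tangent at $\mu_{i+1}$ is at least as high at $\mu_i$ as the tangent at $\mu_i$, so $B_i<B_{i+1}$.

Let $x=\mu_iy$ be an equilibrium. As $\ell_y(2\mu_i)=g(2\mu_i)$, the flow $2x$ is an equilibrium too. A path $p$ in the support of $x$ therefore satisfies
$$b(p)+\sum_{e\in p}a_ex_e=\ell_y(2\mu_i),\qquad b(p)+2\sum_{e\in p}a_ex_e=\ell_y(4\mu_i).$$
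Hence $b(p)=2\ell_y(2\mu_i)-\ell_y(4\mu_i)=\ell_y(0)=B_i$. ∎

**Corollary 3.2.** *We have $K\le(|\mathcal P|+1)/2$.*

*Proof.* For each $i$ take an equilibrium of demand $\mu_i$ without cycles, and let $q$ be a path used at $\mu_1$. Suppose that for some $i\ge2$ all the traffic follows one path $p$. Since $b(q)<b(p)$ and only edges of $p$ are loaded, $q$ is strictly cheaper than $p$, which is impossible. So each window after the first uses at least two paths, and Lemma 3.1 gives $|\mathcal P|\ge2K-1$. ∎

The number of paths can be exponential in $m$, so we need to compare equilibria edge by edge. A *signed path* is the vector $\chi\in\{0,\pm1\}^{\mathcal E}$ of a simple $O$-$D$ path of the underlying undirected graph, with $-1$ on the edges traversed backwards. *Signed cycles* are defined in the same way.

Suppose that $z\in\mathbb R^{\mathcal E}$ satisfies the conservation equations for a demand $\nu\ge0$. Reversing its negative edges and applying flow decomposition, we can write $z$ as a positive combination of at most $m$ signed paths and cycles $\chi$, with $\chi_ez_e>0$ whenever $\chi_e\ne0$. Such a decomposition is called *conformal*. It contains no paths when $\nu=0$. We write $a(\chi)=\sum_ea_e|\chi_e|$ and $c(x)=(c_e(x_e))_{e\in\mathcal E}$.

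**Lemma 3.3.** *Let $x$ be an equilibrium of demand $\mu$, let $\mu'>\mu$, and let $\sigma\in\{1,\mu'/\mu\}$. There is an equilibrium $x'$ of demand $\mu'$ such that $x'-\sigma x$ has a conformal decomposition in which every cycle $\chi$ satisfies $a(\chi)>0$ and*
$$c(x)\cdot\chi\ \ge\ 0\ \ge\ c(x')\cdot\chi. \tag{3.2}$$
*If $\sigma=1$, this decomposition contains no cycles.*

*Proof.* Start from any equilibrium $x'$ and any conformal decomposition of $x'-\sigma x$. Let $\chi$ be one of its cycles. If $\chi_e=-1$ then $x_e>0$, and if $\chi_e=1$ then $x'_e>0$. Summing (2.1) around the cycle, once for $x$ and once for $x'$, gives (3.2).

If $a(\chi)=0$, then (3.2) says that $b\cdot\chi=0$. Subtract all such terms from $x'$. Each coordinate stays between $\sigma x_e$ and $x'_e$, and the objective in (2.2) is unchanged, so we obtain another equilibrium. The remaining terms decompose the new difference conformally, and (3.2) holds for them as before.

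If $\sigma=1$, a remaining cycle would satisfy
$$(c(x')-c(x))\cdot\chi=\sum_ea_e|x'_e-x_e||\chi_e|>0,$$
which contradicts (3.2). ∎

### 3.2. Planar networks

In a planar network the region between the two outermost used paths can only grow with the demand. We show that it gains a face on each side from one window to the next.

**Theorem 3.4.** *Suppose that the costs are affine and that $\mathcal G$ can be drawn in the plane with $O$ and $D$ on a common face. Then*
$$K\le1+\frac{m-n+1}{2}.$$

*Proof.* Draw an auxiliary edge $e_0$ from $D$ to $O$ inside the common face. The new plane graph has $m-n+3$ faces. Let $F^-$ and $F^+$ be the faces to the left and to the right of $e_0$. They are distinct because $e_0$ lies on a cycle.

A flow $x$ of demand $\mu$ becomes a circulation if we put $x_{e_0}=\mu$. Hence there is a unique function $\Phi$ on the faces such that $\Phi(F^-)=0$ and
$$x_e=\Phi(\text{right of }e)-\Phi(\text{left of }e)\quad\text{for all }e.$$
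It satisfies $\Phi(F^+)=\mu$. This correspondence is linear and applies to signed circulations as well. A signed path together with $e_0$ is a Jordan curve, so its function equals $0$ on one side and $1$ on the other.

Let $x^1$ be an equilibrium of demand $\mu_1$ without cycles. By Lemma 3.3 with $\sigma=1$, we can choose equilibria $x^2,\dots,x^K$ of demands $\mu_2,\dots,\mu_K$ such that each $x^{i+1}-x^i$ is a positive combination of signed paths. Their face functions satisfy
$$0\le\Phi_1\le\mu_1,\qquad 0\le\Phi_{i+1}-\Phi_i\le\mu_{i+1}-\mu_i .$$
Thus $0\le\Phi_i\le\mu_i$, and the disjoint sets of faces
$$Z_i^-=\{\Phi_i=0\}\ni F^-,\qquad Z_i^+=\{\Phi_i=\mu_i\}\ni F^+$$
are nonincreasing in $i$.

Let $z$ be the circulation whose face function is the indicator of the complement of $Z_i^-$. Then $z_{e_0}=1$. If $z_e=-1$ we would have $x^i_e<0$, which is impossible, and if $z_e=1$ then $x_e^i>0$. So $z$ restricts to a flow of demand $1$ whose support lies in that of $x^i$.

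This flow depends only on the set $Z_i^-$. If $Z_{i+1}^-=Z_i^-$, some path would lie in the supports of both $x^i$ and $x^{i+1}$, contrary to Lemma 3.1. The same argument with the indicator of $Z_i^+$ shows that $Z_{i+1}^+\neq Z_i^+$. Both $Z_1^-$ and $Z_1^+$ therefore have at least $K$ elements, and $2K\le m-n+3$. ∎

### 3.3. General networks

Inequality (3.1) alone does not bound $K$ in terms of the graph, because the kinks can be spread over arbitrarily many orders of magnitude. We show that only polynomially many of these orders are relevant. The reason is that the passage from one window to the next moves a substantial fraction of the traffic around some cycle.

**Lemma 3.5.** *For every $b\in\mathbb R^m$, the positive numbers of the form $b\cdot\chi$, with $\chi\in\{0,\pm1\}^m$, can be covered by at most $2m-1$ intervals of the form $[s,4ms)$.*

*Proof.* Put $Q=4m$. Let $s_1$ be the least of these numbers and, as long as possible, let $s_{j+1}$ be the least one that is at least $Qs_j$. Write $s_j=b\cdot\chi^j$. It suffices to show that this sequence has fewer than $2m$ terms.

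Suppose that it has at least $2m$. Since $(Q-1)\sum_{l<j}s_l<s_j$, the sums $\sum_{j\le 2m}t_js_j$ with $t_j\in\{0,\dots,Q-1\}$ are all different. So the $Q^{2m}$ integer vectors $\sum_{j\le2m}t_j\chi^j$ are all different. Each of their coordinates takes at most $4m(Q-1)+1<Q^2$ values, a contradiction. ∎

**Theorem 3.6.** *In every single origin-destination network with $m$ edges and affine costs,*
$$K\le 8m^2(1+\log_2m).$$

*Proof.* Fix $i<K$ and write $\mu=\mu_i$, $\mu'=\mu_{i+1}$. Let $\mu y$ be an equilibrium, and let $\mu'y'$ be the equilibrium given by Lemma 3.3 with $\sigma=\mu'/\mu$. Then $y'-y$ is a conformal combination of at most $m$ cycles with the properties stated there.

In a decomposition of $y$, some path has weight at least $1/m$. By Lemma 3.1 this path has an edge $e$ with $y'_e=0$, so that $y_e-y'_e\ge1/m$. Hence some cycle $\chi$ in the decomposition of $y'-y$ has weight at least $1/m^2$. By conformality,
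$$\sum_fa_f(y'_f-y_f)\chi_f\ \ge\ \frac{a(\chi)}{m^2}\ >\ 0 .$$
The inequalities (3.2) read
$$\frac{b\cdot\chi}{\mu}+\sum_fa_fy_f\chi_f\ \ge\ 0\ \ge\ \frac{b\cdot\chi}{\mu'}+\sum_fa_fy'_f\chi_f .$$
Subtracting, we get $(b\cdot\chi)(1/\mu-1/\mu')\ge a(\chi)/m^2$. So $b\cdot\chi$ is positive and at least $\mu\,a(\chi)/m^2$. The right-hand inequality and (2.3) give $b\cdot\chi\le\mu'a(\chi)$. The ratio $\rho_i=(b\cdot\chi)/a(\chi)$ thus satisfies
$$\mu_i/m^2\le\rho_i\le\mu_{i+1}. \tag{3.3}$$

The numerator of $\rho_i$ lies in one of the intervals of Lemma 3.5. Its denominator lies in $[a_f,ma_f]$, where $f$ is an edge of $\chi$ with the largest slope. Consequently $\rho_1,\dots,\rho_{K-1}$ are covered by at most $(2m-1)m$ intervals of the form $[s,4m^2s)$.

Suppose that $i<j$ and that $\rho_i,\rho_j$ lie in the same interval. By (3.1) and (3.3),
$$2^{j-i-1}\mu_{i+1}\le\mu_j\le m^2\rho_j\le4m^4\rho_i\le4m^4\mu_{i+1}.$$
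So each interval accounts for at most $4+4\log_2m$ indices. Hence $K-1\le(2m^2-m)(4+4\log_2m)$, which implies the claim. ∎

### 3.4. Computing the extreme level sets

**Lemma 3.7.** *For rational data, every kink is a rational number of polynomial encoding length.*

*Proof.* For $S\subseteq\mathcal E$, consider the triples $(\mu,x,T)$ in which $x$ is a flow of demand $\mu\ge0$ that vanishes outside $S$, $T_O=0$, and the inequalities in (2.1) hold with equality on $S$. They form a rational polyhedron. Its projection on $(\mu,T_D)$ is convex and, for $\mu>0$, lies on the graph of $\lambda$. So $\lambda$ is affine on its projection $I_S$ on the $\mu$-axis.

The closed intervals $I_S$ cover $(0,\infty)$. Each kink is therefore an endpoint of some $I_S$, that is, the optimal value of a linear program of polynomial size. ∎

**Theorem 3.8.** *For affine costs, the PoA equals $4/3$ for at most one demand. For rational data, the sets $\{\mathsf{PoA}=1\}$ and $\{\mathsf{PoA}=4/3\}$ can be computed in polynomial time.*

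*Proof.* Lemma 3.7 provides a polynomially bounded integer $q$ such that all kinks lie in $(2^{-q},2^q)$. The endpoints of a stretch are kinks, $0$ or $\infty$. Hence a stretch that contains an interval $[\mu,2\mu]$ also contains some $2^j$ with $|j|\le q$.

For each such $j$ compute an equilibrium $2^jy$. The set $\{\mu:\ell_y(\mu)=g(\mu)\}$ is the stretch containing $2^j$, if there is one, and is a single point otherwise. It consists of the $\mu$ for which $\mu y$ satisfies (2.1) for some $T$. These conditions are linear in $(\mu,T)$, so two linear programs give its endpoints. This yields all the windows.

Now let $\mu y$ be an equilibrium. Since $\lambda$ is nondecreasing and $2g(\mu)-\lambda(\mu)=\ell_y(0)\ge0$,
$$V(2\mu)\ \ge\ V(\mu)+\mu\lambda(\mu)\ \ge\ \tfrac32\mu\lambda(\mu).$$
As $\mathsf{PoA}(\mu)=2\mu\lambda(\mu)/V(2\mu)$, the value $4/3$ requires equality twice. The first equality says that $\lambda$ is constant on $[\mu,2\mu]$. The second says that $\ell_y(0)=0$. Since $g$ is concave and nonnegative, this forces $g=\ell_y$ on $(0,\mu]$, where $\lambda$ is then linear with positive slope.

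So $\mu$ must be the right endpoint of the first stretch. We have already computed this point, and it remains to evaluate the PoA there. ∎

## 4. The intermediate levels of the price of anarchy

Fix $r\in(1,4/3)$. By (2.4), the function
$$h=\lambda-r\tilde g$$
has the sign of $\mathsf{PoA}-r$. The functions $\lambda$, $\tilde g$ and $h$ add up when networks are joined in series. They are multiplied by $\theta$ in the network $\theta N$, obtained from $N$ by multiplying all costs by $\theta>0$.

We first build networks whose equilibrium cost displays a prescribed pattern of exponentially many waves. We then place this pattern on top of a peak of the PoA of height $r$.

### 4.1. Nested Wheatstone networks

Let $N$ be an acyclic network with origin $v_1$, destination $v_2$ and $\lambda_N(0)=0$, and let $a,u>0$. The network $W(N;a,u)$ has two new terminals $O,D$ and four new edges:

- $(O,v_1)$ and $(v_2,D)$, with cost $ax$;
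- $(O,v_2)$ and $(v_1,D)$, with constant cost $b=au+\lambda_N(u)$.

Let $\mathcal W$ be the class generated from single edges by this operation and by series composition. Its members are acyclic and planar, with both terminals on the outer face.

**Lemma 4.1.** *The equilibrium cost $\lambda$ of $W(N;a,u)$ satisfies the following.*

(a) *For $\mu\le u$, we have $\lambda(\mu)=2a\mu+\lambda_N(\mu)$.*

(b) *For $s\in[0,u]$ and $\Delta=\lambda_N(u)-\lambda_N(u-s)$, we have $\lambda(u+s+2\Delta/a)=\lambda(u)+\Delta$.*

(c) *For $\mu\ge2b/a$, we have $\lambda(\mu)=b+a\mu/2$, and an equilibrium sends $\mu/2$ on each of the two paths that avoid $N$.*

*Proof.* In (a), send all the traffic through $N$, in equilibrium. The two outer paths cost $a\mu+b\ge2a\mu+\lambda_N(\mu)$.

In (b), send $u-s$ through $N$, in equilibrium, and $s+\Delta/a$ on each outer path. The two new variable edges carry $u+\Delta/a$. The outer paths and the shortest paths through $N$ all cost $2au+\lambda_N(u)+\Delta$.

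In (c), the paths through $N$ cost at least $a\mu\ge b+a\mu/2$. ∎

Let $\mathsf B_u$ be the classical Braess network $W(N;1,u)$, where $N$ is one edge of cost zero. Its functions $\lambda_u$ and $\tilde g_u$ follow from Lemma 4.1 by integration:

| demand | $(0,u/2]$ | $[u/2,u]$ | $[u,2u]$ | $[2u,\infty)$ |
|---|---|---|---|---|
| $\lambda_u(\mu)$ | $2\mu$ | $2\mu$ | $2u$ | $u+\frac\mu2$ |
| $\tilde g_u(\mu)$ | $2\mu$ | $u+\frac\mu2-\frac{(u-\mu)^2}{2\mu}$ | $u+\frac\mu2$ | $u+\frac\mu2$ |

Write $t_+=\max\{t,0\}$. If $L\ge3H$, $|t|\le H$ and $0\le\tau\le H$, the table gives
$$\lambda_{L+\tau}(L+t)=2(L+t)-2(t-\tau)_+,\qquad \lambda_{(L+\tau)/2}(L+t)=L+\tau+\tfrac12(t-\tau)_+ . \tag{4.1}$$
So a Braess network added in series can create or cancel one kink of either sign in $[L-H,L+H]$.

Our basic wave is
$$\omega(t)=t_+-2(t-1)_++2(t-3)_+-(t-4)_+ .$$
It vanishes outside $(0,4)$, takes the values $1,0,-1$ at $t=1,2,3$, and satisfies $\omega(4-t)=-\omega(t)$. For a finite set $A\subset\mathbb Z$, put $f_A(t)=\sum_{j\in A}\omega(t-4j)$. This function is $1$-Lipschitz and $|f_A|\le1$.

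**Proposition 4.2.** *Let $k\ge1$, and let $d_0\ge0$ and $d_1,\dots,d_k$ be integers with $d_i\ge S_{i-1}+2$ for $i\ge1$, where $S_i=d_1+\dots+d_i$ and $S_0=0$. Put*
$$A=\Big\{d_0+\sum_{i\in I}d_i:\ I\subseteq\{1,\dots,k\}\Big\}.$$
*Let $H\ge4(d_0+S_k+1)$ and $L\ge3H$ be integers. In polynomial time one can construct a network $N\in\mathcal W$ with $9k+20$ edges and $\lambda_N(0)=0$, and rational numbers $c$ and $\kappa\ge1$, such that*
$$|\lambda_N(L+t)-c-\kappa t-f_A(t)|\le\tfrac1{16}\qquad\text{for }|t|\le H .$$
*The number $\kappa$ and the slopes of the edges of $N$ do not depend on $L$.*

*Proof.* Let $A_i$ be defined like $A$ from $d_0,\dots,d_i$, and let $f_i=f_{A_i}$. We construct networks $N_i$ and numbers $c_i,\kappa_i$ such that, on $[-H,H]$, the remainder $\varphi_i(t)=\lambda_{N_i}(L+t)-c_i-\kappa_it$ satisfies

(i) $|\varphi_i-f_i|\le i/(16k)$;

(ii) $\varphi_i(t)=0$ if $t\le4d_0$ or $t\ge4(d_0+S_i+1)+1$.

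For $i=0$, use (4.1) for each of the four terms of $\omega(t-4d_0)$. Four scaled Braess networks in series give $\varphi_0=f_0$, with $\kappa_0=3$.

Suppose that $N_{i-1}$ has been built, and drop the index from $c_{i-1},\kappa_{i-1},\varphi_{i-1}$. Let $w=4d_0+2S_i+2$. Then $4(d_0+S_{i-1}+1)+1\le w\le H$, so $\varphi(w)=0$ and $f_{i-1}$ vanishes on $[w,\infty)$. The reflection $j\mapsto2d_0+S_i-j$ maps $A_{i-1}$ onto $A_{i-1}+d_i$. Together with $\omega(4-t)=-\omega(t)$, this gives
$$f_i(t)=f_{i-1}(t)\quad(t\le w),\qquad f_i(w+s)=-f_{i-1}(w-s)\quad(s\ge0). \tag{4.2}$$

One more Wheatstone network performs this reflection, up to a small error. Put
$$a=16k(2\kappa H+4\kappa+4),\qquad \sigma=1+2\kappa/a,\qquad N'=W(N_{i-1};a,L+w).$$
For $s\in[0,H-w]$, continuity provides $s'\in[0,s]$ with $s=s'+2\Delta/a$, where
$$\Delta=\lambda_{N_{i-1}}(L+w)-\lambda_{N_{i-1}}(L+w-s')=\kappa s'-\varphi(w-s').$$
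Eliminating $s'$ from the term $\kappa s'$ gives $\Delta=(\kappa s-\varphi(w-s'))/\sigma$. By Lemma 4.1(a) and (b), for $|t|\le H$ we then have
$$\lambda_{N'}(L+t)=c+2aL+(2a+\kappa)t-\gamma\,(t-w)_++\varphi_i(t).$$
Here $\gamma=2a+\kappa-\kappa/\sigma>0$, and $\varphi_i$ is defined by
$$\varphi_i(t)=\varphi(t)\quad(t\le w),\qquad \varphi_i(w+s)=-\varphi(w-s')/\sigma .$$

Let $N_i$ be $N'$ in series with $2\gamma\,\mathsf B_{(L+w)/2}$. By (4.1) this cancels the term in $(t-w)_+$. So $\varphi_i$ is the remainder of $N_i$, with
$$\kappa_i=2a+\kappa,\qquad c_i=c+2aL+2\gamma(L+w).$$

It remains to check (i) and (ii) for $t=w+s$. Since $|\varphi|\le2$, we have $0\le s-s'\le(2\kappa H+4)/a\le1$. By (4.2) and the Lipschitz property,
$$|\varphi_i(w+s)-f_i(w+s)|\le2(\sigma-1)+\frac{i-1}{16k}+(s-s')\le\frac{i}{16k},$$
which is (i). If $w+s\ge4(d_0+S_i+1)+1=2w-4d_0+1$, then $w-s'\le w-s+1\le4d_0$. Hence $\varphi_i(w+s)=0$, which is (ii).

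Each step adds nine edges, and $a,\gamma,\kappa_i$ do not involve $L$. The integer $\kappa$ grows by a factor $O(kH)$ per step. The constant cost in $N'$ is the explicit number $a(L+w)+c+\kappa w$. All coefficients therefore have polynomial length and can be computed in polynomial time. ∎

### 4.2. Behavior of the price of anarchy near an intermediate level

**Proposition 4.3.** *Let $r\in(1,4/3)$, and let $A$ and $A'$ be two sets as in Proposition 4.2, with the same $k$. There are a network in $\mathcal W$ with $18k+51$ edges and an integer $L$ with the following properties.*

(a) *If $A\cap A'=\emptyset$, then $\mathsf{PoA}(\mu)<r$ for all $\mu>0$.*

(b) *If $j\in A\cap A'$, then the PoA is larger than $r$ at $L+4j+1$, and smaller than $r$ at $L+4j$ and $L+4j+2$.*

*For fixed rational $r$, the network can be computed in polynomial time from the integers that define $A$ and $A'$.*

*Proof.* Take an integer $H$ that is admissible for both sets, and let $F=f_A+f_{A'}$. Note that $F(\pm H)=0$. Let $N$ be the series composition of the two networks of Proposition 4.2, for an integer $L$ to be fixed shortly. Then
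$$|\lambda_N(L+t)-c-\kappa t-F(t)|\le\tfrac18\qquad\text{for }|t|\le H,$$
and neither $\kappa\ge1$ nor the sum $\Lambda$ of the slopes of $N$ depends on $L$. We may therefore set
$$\varepsilon=\min\Big\{\frac{r-1}4,\frac{4-3r}8\Big\}<\frac1{12},\qquad\eta=\frac{\varepsilon}{\Lambda+\kappa},\qquad L=\Big\lceil\frac{56H^2}\eta\Big\rceil .$$
Define $\theta$ by
$$2(1-\theta)+\eta\kappa=\frac r2+r\eta\,\tilde g_N'(L). \tag{4.3}$$
Both $\eta\kappa$ and $\eta\tilde g_N'(L)$ lie in $[0,\varepsilon]$, the latter by (2.6). Hence $\theta\in(0,1)$.

Join $\eta N$, $\theta\mathsf B_{L-H}$ and $(1-\theta)\mathsf B_{L+H}$ in series. The function $h$ of this network is $h_0=\eta h_N+h_{\mathsf B}$, where $h_{\mathsf B}$ comes from the two Braess networks. We have $h_N(0)=h_{\mathsf B}(0)=0$, and $\eta h_N$ is $2\varepsilon$-Lipschitz by (2.6). We examine $h_0$ on three ranges of demand.

*Demands $\mu=L+t$ with $|t|\le H$.* By the table, the two Braess networks contribute to $\lambda$ an affine function of slope $2(1-\theta)$. They contribute to $\tilde g$ an affine function of slope $1/2$, up to an error of at most $4H^2/L$. By (2.6), $\eta\tilde g_N$ differs from its tangent at $L$ by at most $2\eta\Lambda H^2/L\le H^2/L$.

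The terms linear in $t$ cancel by (4.3). Let $C$ be the sum of the constant terms, which can be computed from $c$ and $\tilde g_N(L)$. Then
$$|h_0(L+t)-C-\eta F(t)|\le\frac\eta8+\frac{5rH^2}L\le\frac\eta4 . \tag{4.4}$$

*Demands $\mu\ge L+H$.* By the table, the slope of $h_{\mathsf B}$ is at most $-(r-1)/2\le-2\varepsilon$. So $h_0(\mu)\le h_0(L+H)$.

*Demands $\mu\le L-H$.* Here $h_{\mathsf B}$ is convex, because both equilibrium costs are linear and $\tilde g$ is concave. The table gives
$$h_{\mathsf B}(L-H)\ge\Big(2-\frac{3r}2\Big)(L-H)-2rH\ge4\varepsilon(L-H)-3H\ge2\varepsilon(L-H),$$
where the last step uses $\varepsilon L\ge56H^2$. Since $h_{\mathsf B}$ lies below its chord on $[0,L-H]$, we get
$$h_{\mathsf B}(L-H)-h_{\mathsf B}(\mu)\ge2\varepsilon(L-H-\mu).$$
So $h_0(\mu)\le h_0(L-H)$. Taking $\mu=0$ gives $h_0(L-H)\ge0$, and then $C\ge-\eta/4$ by (4.4).

Finally, add in series one edge with the positive constant cost $(C+\frac32\eta)/(r-1)$. The resulting network has $h=h_0-C-\frac32\eta$. Outside $[L-H,L+H]$ we have $h\le-\frac54\eta$, while inside
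$$\big|h(L+t)-\eta\big(F(t)-\tfrac32\big)\big|\le\eta/4 .$$
If $A\cap A'=\emptyset$, then $F\le1$ everywhere, which gives (a). If $j\in A\cap A'$, then $F$ takes the values $0,2,0$ at $4j,4j+1,4j+2$, which gives (b). The number of edges is $2(9k+20)+11$. ∎

**Theorem 4.4.** *Let $r\in(1,4/3)$.*

(a) *For every $k\ge1$ there is a network in $\mathcal W$, with affine costs and $18k+51$ edges, for which $\{\mathsf{PoA}=r\}$ has at least $2^{k+1}$ connected components.*

(b) *If $r$ is rational, it is NP-complete to decide whether a single origin-destination network with rational affine costs has a demand with $\mathsf{PoA}=r$, or equivalently with $\mathsf{PoA}\ge r$. This remains true for networks in $\mathcal W$.*

*Proof.* For (a), apply Proposition 4.3 with $A=A'$ given by $d_0=0$ and $d_i=2^i$. Each of the $2^k$ elements of $A$ produces two crossings of the level $r$.

The two questions in (b) are equivalent because the PoA is continuous and equals $1$ for small demands. For membership in NP, we claim that if $h\ge0$ at some positive demand, then $h\ge0$ at a kink (compare CDS, Corollary 4.5). If there are no kinks, the PoA is identically $1$ and there is nothing to prove. Otherwise, $h$ is convex on each piece of $\lambda$, which settles the pieces between two kinks. It also settles the first piece, since $h<0$ for small positive demands. On the last piece, (2.5) shows that $h'$ tends to $(1-r)\beta\le0$, so $h$ is nonincreasing there. This proves the claim, and by Lemma 3.7 a kink is a certificate of polynomial length.

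For hardness we reduce from Subset Sum. Given positive integers $s_1,\dots,s_k$ and an integer $0\le R\le\sum_is_i$, the question is whether $\sum_{i\in I}s_i=R$ for some $I$. Put $M=1+\sum_is_i$, and define

- $A$ by $d_0=0$ and $d_i=2^iM+s_i$;
- $A'$ by $d_0=R$ and $d_i=2^iM$.

In both cases $S_{i-1}\le(2^i-1)M-1\le d_i-2$, as Proposition 4.2 requires. The two sets meet if and only if there are $I,J$ such that
$$\sum_{i\in I}s_i-R=M\Big(\sum_{i\in J}2^i-\sum_{i\in I}2^i\Big).$$
The left side has absolute value less than $M$, so this equality holds exactly when $I=J$ and $\sum_{i\in I}s_i=R$. Proposition 4.3 completes the reduction. ∎

The PoA at a given rational demand can be evaluated in polynomial time. Theorems 3.8 and 4.4 therefore give the following contrast.

**Corollary 4.5.** *For single origin-destination networks with rational affine costs, all the demands that minimize the PoA can be found in polynomial time, whereas finding one demand that maximizes it is NP-hard.*

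*Remark 4.1.* The hardness concerns exact maximization. Since $\lambda$ is nondecreasing and $g(\mu)/\mu$ is nonincreasing, we have $\mathsf{PoA}(\mu')\ge\mathsf{PoA}(\mu)/(1+\delta)$ for $\mu\le\mu'\le(1+\delta)\mu$. A geometric grid of ratio $1+\delta$ that covers the interval $[2^{-q},2^q]$ of Theorem 3.8 thus finds the maximum value within a factor $1+\delta$. This takes time polynomial in the input and in $1/\delta$.

## 5. Examples

The following example shows that Corollary 3.2 and Theorem 3.4 are sharp for every number of windows. The cases $j=2,3$ correspond to Example 5.3 of CDS.

*Example 5.1.* Let $N_0$ be one edge of cost $x$, which has one window. Suppose that $N_j$ has $j+1$ windows, represented by $\mu_1<\dots<\mu_{j+1}$. Put $N_{j+1}=W(N_j;1,u)$ with $u=2\mu_{j+1}$.

By Lemma 4.1(a), $g_{N_{j+1}}(\mu)=\mu+g_{N_j}(\mu)$ on $(0,u]$. So the $\mu_i$ still lie in distinct windows, and their tangents still have intercepts $B_i\le\lambda_{N_j}(u)$. By Lemma 4.1(c), $g_{N_{j+1}}$ is affine on $[2b,\infty)$, with intercept $b=u+\lambda_{N_j}(u)$. This exceeds every $B_i$, so there is one more window.

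The network $N_j$ has $4j+1$ edges, $2j+2$ vertices and $2j+1$ paths. Therefore
$$K=j+1=\frac{|\mathcal P|+1}2=1+\frac{m-n+1}2 .$$

*Remark 5.1.* For arbitrary networks with $m$ edges, we have shown that the largest possible $K$ lies between $\Omega(m)$ and $O(m^2\log m)$. We have not determined its order. In particular, we do not know whether the bound of Theorem 3.4 holds without planarity.

## 6. List of symbols

| Symbol | Meaning |
|---|---|
| $a_e$, $b_e$ | slope and constant term of the cost of edge $e$ |
| $\mathsf B_u$ | Braess network with first kink at $u$, Section 4.1 |
| $f_A$ | pattern of waves indexed by $A$, Section 4.1 |
| $g$, $\tilde g$ | $V(\mu)/\mu$ and $g(2\mu)$, Section 2.2 |
| $h$ | $\lambda-r\tilde g$, Section 4 |
| $K$ | number of efficiency windows, Section 3.1 |
| $\ell_y$ | affine function associated with a unit flow $y$, Section 2.2 |
| $m$, $n$ | numbers of edges and vertices |
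| $\mathcal P$ | set of paths |
| $V$ | optimal value in (2.2) |
| $W$, $\mathcal W$ | Wheatstone nesting and the class it generates with series composition, Section 4.1 |
| $\lambda$ | equilibrium cost |
| $\Lambda$ | sum of the slopes of all edges |
| $\mu$ | demand |
| $\chi$ | signed path or cycle, Section 3.1 |
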